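\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.5in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Structural averaged controllability \\ from the moments of one polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gharesifard and Chen proved that a single-input sparsity pattern is structurally averaged controllable if the input feeds a state with a self-loop from which all states can be reached, provided that a certain sparse Hilbert matrix is invertible. We give a short proof that does not need the invertibility hypothesis. With suitable edge weights, the entries of the averaged controllability matrix are walk counts multiplied by distinct moments of one polynomial, and finitely many moments can be chosen at will. The same computation yields the known necessary and sufficient condition for any number of inputs, with system matrices that are polynomial in the parameter $\sigma\in[0,1]$.
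\end{abstract}

\section{Introduction}

Let $\Sigma:=[0,1]$, and let $A:\Sigma\to\real^{n\times n}$ and $B:\Sigma\to\real^{n\times m}$ be continuous, with $n,m\ge1$. The pair $(A,B)$ defines a family of linear systems
\begin{equation}\label{eq:ensemble}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad \sigma\in\Sigma,
\end{equation}
all of which receive the same input $u(t)\in\real^m$. The pair is \emph{averaged controllable} if, from every continuous initial profile and for every $T>0$, the mean $\int_0^1x(T,\sigma)\dd\sigma$ can be placed anywhere in $\real^n$ by an integrable input. For $K\ge1$, we write
\[
\CC_K(A,B):=\int_0^1\begin{bmatrix}B&AB&\cdots&A^{K-1}B\end{bmatrix}\dd\sigma\ \in\ \real^{n\times mK}
\]
for the first $K$ blocks of the averaged controllability matrix. As in the earlier work on our problem, the starting point is Zuazua's rank test~\cite[Theorem~1]{Z}. It is the only outside result that our proofs use.

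\begin{theorem}\label{thm:rank}
The pair $(A,B)$ is averaged controllable if and only if $\CC_K(A,B)$ has rank $n$ for some $K$.
\end{theorem}

\subsection{Structural averaged controllability}

A \emph{sparsity pattern} is a digraph $\G$ with state nodes $\alpha_1,\ldots,\alpha_n$ and input nodes $\beta_1,\ldots,\beta_m$, in which no edge enters a $\beta$-node. Self-loops on $\alpha$-nodes are allowed. Let $\V(\G)$ consist of the continuous pairs $(A,B)$ such that $A_{ih}\equiv0$ unless $(\alpha_h,\alpha_i)$ is an edge, and $B_{ij}\equiv0$ unless $(\beta_j,\alpha_i)$ is an edge. We regard the remaining entries as weights on the edges. The length of a walk is its number of edges, and $\G$ is \emph{accessible} if every $\alpha$-node can be reached from a $\beta$-node.

Gharesifard and Chen~\cite{GC} introduced the following counterpart of Lin's structural controllability~\cite{L}:

\begin{definition}
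The pattern $\G$ is \textbf{structurally averaged controllable} if $\V(\G)$ contains an averaged controllable pair.
\end{definition}

Their main theorem concerns the following class of patterns:

\begin{assumption}\label{ass:loop}
The pattern $\G$ has one input node $\beta$. It contains the edge $(\beta,\alpha_1)$, a self-loop on $\alpha_1$, and a directed tree rooted at $\alpha_1$ that spans the $\alpha$-nodes.
\end{assumption}

\subsection{Known results and their proofs}

Under Assumption~\ref{ass:loop}, a monomial pair is constructed in~\cite{GC} for which $\CC_n(A,B)$ is the Hilbert matrix with a lower-left staircase of entries replaced by zeros. The main theorem~\cite[Theorem~2.11]{GC} states that $\G$ is structurally averaged controllable if this matrix is invertible. Invertibility is conjectured there in general, and is established in special cases by means of binomial identities.

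Two later papers remove the invertibility hypothesis in the course of proving more general results. Both use the \emph{core} of $\G$, the subgraph induced by the nodes that neither lie on a cycle nor can be reached from one. Under Assumption~\ref{ass:loop}, the core is the single node $\beta$.

Chen and Gharesifard~\cite[Theorem~1]{CG} showed that an accessible single-input pattern is structurally averaged controllable exactly when its core has a spanning path. For sufficiency, they prune $\G$ to a reduced graph using its strong components, classify the walks in that graph and their periods, and weight the edges by powers of a scalar function. They then establish the rank first for a family of submatrices and finally for the whole matrix.

Neshaei Moghaddam, Chen, and Gharesifard~\cite[Theorem~3.7]{NCG} treated all $m$, allowing bounded measurable pairs. Their criterion is accessibility together with a matching condition on the core. They first show that, on the core, the averaged controllability matrix can be assigned freely within its zero pattern~\cite[Theorem~3.1]{NCG}. This is done by an algorithm that repeatedly subdivides the parameter space along maximal paths. A graph reduction and an extension argument then handle the nodes outside the core.

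\subsection{The approach of this paper}

We attach a different power of $\sigma$ to every entry of $[B\ \ AB\ \ \cdots]$, and multiply $B$ by one scalar polynomial $g$. After integration, different entries involve different moments of $g$, so they can be set independently. Under Assumption~\ref{ass:loop} we can then make $\CC_n(A,B)$ the identity, after ordering the nodes, and no rank is left to compute. One formula gives the weights for every pattern. There is no pruning of the graph, no subdivision of $\Sigma$, and no separate construction for cycles.

Several ingredients are borrowed. Monomial weights whose exponents telescope along walks come from~\cite{GC}. The idea of prescribing the averaged controllability matrix and then choosing a matching comes from~\cite{NCG}, where it is carried out on the core. Packing several indices into one exponent is the classical Kronecker substitution, and the solvability of a finite moment problem by a polynomial is classical too. Our contribution is to combine them so that the prescription takes a few lines and applies to the whole graph.

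Sections~\ref{sec:assign} and~\ref{sec:sufficient} contain the complete proof of the main theorem of~\cite{GC}. Section~\ref{sec:iff} derives the criteria of~\cite{CG,NCG} from the same computation.

\section{Main Results and Proofs}

\subsection{Prescribing the averaged controllability matrix}\label{sec:assign}

For $1\le i\le n$, $1\le j\le m$, and $k\ge0$, let $w_{ijk}$ be the number of walks of length $k+1$ from $\beta_j$ to $\alpha_i$. For any $(A,B)\in\V(\G)$, the entry $(A^kB)_{ij}$ is the sum, over these walks, of the product of the edge weights. Its integral sits in row $i$ and column $mk+j$ of $\CC_K(A,B)$ when $k<K$, and it vanishes if $w_{ijk}=0$. These zeros are the only constraint:

\begin{proposition}\label{prop:assign}
Let $\G$ be any sparsity pattern and let $K\ge1$. Suppose that $M\in\real^{n\times mK}$ satisfies $M_{i,mk+j}=0$ whenever $w_{ijk}=0$. Then $\CC_K(A,B)=M$ for some pair $(A,B)\in\V(\G)$ with polynomial entries.
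\end{proposition}

\begin{proof}
For a polynomial $g$ to be chosen, give the edges $(\alpha_h,\alpha_i)$ and $(\beta_j,\alpha_i)$ of $\G$ the weights
\begin{equation}\label{eq:weights}
A_{ih}(\sigma):=\sigma^{nm+i-h}\qquad\text{and}\qquad B_{ij}(\sigma):=\sigma^{(i-1)+n(j-1)}g(\sigma).
\end{equation}
All exponents are nonnegative. The differences $i-h$ telescope along a walk, so every walk of length $k+1$ from $\beta_j$ to $\alpha_i$ has the same product of weights, and
\begin{equation}\label{eq:key}
(A^kB)_{ij}=w_{ijk}\,\sigma^{r(i,j,k)}g(\sigma),\qquad r(i,j,k):=(i-1)+n(j-1)+nmk.
\end{equation}
The exponent $r(i,j,k)$ numbers the entries of $\CC_K(A,B)$, column by column, from $0$ to $N-1$, where $N:=nmK$. In particular, no two entries share an exponent.

Now consider the linear map
\[
g\longmapsto(y_0,\ldots,y_{N-1}),\qquad y_r:=\int_0^1\sigma^rg(\sigma)\dd\sigma,
\]
from the real polynomials of degree less than $N$ to $\real^N$. Any $g$ in its kernel satisfies $\int_0^1g^2\dd\sigma=0$, so $g=0$. Both spaces have dimension $N$, so the map is onto. Choose $g$ with $y_{r(i,j,k)}=M_{i,mk+j}/w_{ijk}$ whenever $k<K$ and $w_{ijk}\neq0$. Integrating~\eqref{eq:key} gives $\CC_K(A,B)=M$.
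\end{proof}

\subsection{On the sufficient condition}\label{sec:sufficient}

The next statement is~\cite[Theorem~2.11]{GC} without its invertibility hypothesis. As in that paper, the first $n$ columns already provide the rank.

\begin{theorem}\label{thm:main}
Every pattern $\G$ satisfying Assumption~\ref{ass:loop} is structurally averaged controllable. Moreover, $\V(\G)$ contains a polynomial pair for which $\CC_n(A,B)$ is a permutation matrix.
\end{theorem}

\begin{proof}
Relabel the $\alpha$-nodes in order of nondecreasing depth in the tree; this only permutes the rows of $\CC_n$. Labels increase along the tree path from $\alpha_1$ to $\alpha_i$, so its length $d_i$ is at most $i-1$. Take the edge $(\beta,\alpha_1)$, go around the self-loop $i-1-d_i$ times, and then follow this path. The result is a walk of length $i$ from $\beta$ to $\alpha_i$, so $w_{i,1,i-1}>0$ for every $i$. Proposition~\ref{prop:assign} therefore applies with $K=n$ and $M=I_n$, and the resulting pair is averaged controllable by Theorem~\ref{thm:rank}.
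\end{proof}

The following example shows what takes the place of the sparse Hilbert matrix.

\begin{example}
The pattern of~\cite[Example~2.12]{GC} has $n=6$ and $m=1$. Its edges, with the weights~\eqref{eq:weights}, are
\[
\begin{array}{ccccccc}
(\beta,\alpha_1)&(\alpha_1,\alpha_1)&(\alpha_1,\alpha_2)&(\alpha_2,\alpha_3)&(\alpha_2,\alpha_4)&(\alpha_3,\alpha_5)&(\alpha_5,\alpha_6)\\[2pt]
g&\sigma^6&\sigma^7&\sigma^7&\sigma^8&\sigma^8&\sigma^7
\end{array}
\]
In terms of the moments of $g$,
\[
\CC_6(A,B)=\begin{bmatrix}
y_0&y_6&y_{12}&y_{18}&y_{24}&y_{30}\\
0&y_7&y_{13}&y_{19}&y_{25}&y_{31}\\
0&0&y_{14}&y_{20}&y_{26}&y_{32}\\
0&0&y_{15}&y_{21}&y_{27}&y_{33}\\
0&0&0&y_{22}&y_{28}&y_{34}\\
0&0&0&0&y_{29}&y_{35}
\end{bmatrix}.
\]
We set the six diagonal moments equal to $1$ and the other displayed moments equal to $0$. With the weights of~\cite{GC}, the nonzero entries on an antidiagonal all come from one power of $\sigma$, so they could not be adjusted separately.
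\end{example}

\begin{remark}
The particular pair of~\cite{GC} is also always averaged controllable. To see this, one looks at later columns, an idea used in~\cite{CG}. With the labels above, that pair has $B=e_1$, weight $\sigma^{1+i-h}$ on each edge $(\alpha_h,\alpha_i)$ of the tree, weight $\sigma$ on the self-loop at $\alpha_1$, and weight zero elsewhere. For $k\ge n-1$, exactly one walk of length $k$ from $\alpha_1$ to $\alpha_i$ uses only these edges, so $(A^kB)_i=\sigma^{k+i-1}$. After integration, the columns $k=n-1,\ldots,2n-2$ form the Gram matrix of $1,\sigma,\ldots,\sigma^{n-1}$ for the measure $\sigma^{n-1}\dd\sigma$, which is positive definite. This argument says nothing about the rank of $\CC_n(A,B)$.
\end{remark}

\subsection{On necessary and sufficient conditions}\label{sec:iff}

We now allow any pattern and any $m$. A \emph{walk matching} for a set $U$ of $\alpha$-nodes is a choice, for each node of $U$, of a walk from a $\beta$-node to that node, such that chosen walks with the same starting node have different lengths.

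\begin{theorem}\label{thm:iff}
For a sparsity pattern $\G$, the following are equivalent:
\begin{enumerate}
\item[(1)] $\G$ is structurally averaged controllable;
\item[(2)] the set of all $\alpha$-nodes has a walk matching;
\item[(3)] $\G$ is accessible, and the set of $\alpha$-nodes in its core has a walk matching.
\end{enumerate}
Furthermore, for each $K\ge1$, some $(A,B)\in\V(\G)$ has $\operatorname{rank}\CC_K(A,B)=n$ if and only if the walks in (2) can be chosen with length at most $K$. In that case the pair can be taken to be polynomial.
\end{theorem}

\begin{proof}
Suppose that $\CC_K(A,B)$ has rank $n$. A nonzero term in the expansion of a nonzero $n\times n$ minor selects a nonzero entry in each row $i$, and these entries lie in distinct columns $mk_i+j_i$. Hence there is a walk of length $k_i+1\le K$ from $\beta_{j_i}$ to $\alpha_i$. The pairs $(j_i,k_i)$ are distinct, so these walks form a walk matching.

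Conversely, given such walks, let $M$ have ones in the positions $(i,mk_i+j_i)$ and zeros elsewhere. It has rank $n$, and Proposition~\ref{prop:assign} realizes it by a polynomial pair. This proves the assertions about $K$ and, by Theorem~\ref{thm:rank}, the equivalence of (1) and (2).

Clearly (2) implies (3). Assume (3). A node outside the core can be reached from a cycle, and that cycle can be reached from a $\beta$-node. The node is thus the end of arbitrarily long walks from a $\beta$-node. Add these nodes to the walk matching one at a time, each with a walk longer than all those already chosen. This gives (2).
\end{proof}

Let $n^*$ be the number of $\alpha$-nodes in the core. A walk that ends in the core lies in the core and repeats no node. Condition (3) therefore asks, besides accessibility, that these $n^*$ nodes be matched to distinct pairs $(\beta_j,\ell)$, $1\le\ell\le n^*$, each node being the end of a path of length $\ell$ from $\beta_j$ in the core. This is the row-saturating matching condition of~\cite[Theorem~3.7]{NCG}.

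When $m=1$, such a matching uses every length $1,\ldots,n^*$, so the core has a spanning path. Conversely, a spanning path of the core starts at $\beta$, and its initial segments form a walk matching. For accessible patterns, we thus recover the criterion of~\cite{CG}.

\begin{remark}
The parameter spaces of~\cite{CG,NCG} are covered as well. Let $\Sigma$ be a manifold of positive dimension, with a Borel probability measure $\mu$ whose support contains a nonempty open set; see~\cite[Lemma~1]{CG} and~\cite[Lemma~2.2]{NCG} for the rank test in their settings. Let $f:\Sigma\to[0,1]$ be a continuous bump function that takes every value in $[0,1]$ on that open set. As in~\cite{CG}, use powers of $f$, replacing $\sigma$ by $f(\sigma)$ in~\eqref{eq:weights}. If $\int_\Sigma g(f)^2\dd\mu=0$, then $g\circ f$ vanishes on the support of $\mu$, and so $g=0$. The proofs are otherwise unchanged, and produce bounded continuous pairs that are polynomial in $f$. The necessity argument uses only the zero pattern, so it also applies to bounded measurable pairs.
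\end{remark}

\section{Conclusions}

The identity~\eqref{eq:key} reduces structural averaged controllability to choosing walks of suitable lengths. It gives the main theorem of~\cite{GC} without the invertibility hypothesis, and the criterion of~\cite{NCG} with polynomial pairs on $[0,1]$ in place of measurable ones. Theorem~\ref{thm:iff} also identifies the least number of block columns with which full rank can be attained, a question raised in the conclusion of~\cite{NCG}: it is the smallest possible length of the longest walk in a walk matching of all $\alpha$-nodes. We neither use nor settle the conjecture on sparse Hilbert matrices~\cite[Conjecture~A.1]{GC}.

\end{document}
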